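# An Exact Last-Iterate Privacy Law for Two-Stage Gradient Descent in Instrumental Variable Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Private two-stage gradient descent for *instrumental variable regression* (IVaR) trains both stages at the same time. We determine its privacy loss when the iterates are projected onto bounded sets and only the last one is released. The loss stays bounded as the number of iterations grows, but it is not the sum of the losses of the two stages. We give a closed formula that is an upper bound for all parameters, up to a rounding term, and is asymptotically attained on IVaR data, leading constant included. There are parameters for which running the stages in sequence has vanishing privacy loss, while running them together reveals a record with probability tending to one. The formula extends to every acyclic system of noisy convex optimizers, where it becomes a concave *maximum-flow* problem. With weight decay, simultaneous training still costs a factor of order $\log n$, and we find its exact constant.

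## 1 Introduction

Instrumental variable regression estimates a causal effect under hidden confounding through two regressions: the treatment on the instruments, and the outcome on the fitted treatment. Liang et al. (2025) made this procedure differentially private with `DP-2S-GD`, which runs clipped noisy gradient descent on both regressions simultaneously. Their accounting charges for all $T$ iterates. The noise must therefore grow like $\sqrt T$, and their error curve eventually turns upward.

An analyst usually needs only the final estimate. For one smooth convex problem on a bounded domain, hiding the other iterates makes the privacy loss level off (Altschuler and Talwar, 2022). If the two stages were run one after the other, these plateaus would add. In `DP-2S-GD`, however, the second stage reads every hidden iterate of the first and can store what it reads. This leads to our question:

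> *How private is the last iterate when one noisy optimizer is fed by another that is still running?*

Composition does not combine the two plateaus, because the first plateau assumes that nothing reads the intermediate iterates. Nor can the two stages be treated as one convex problem. Their joint update has no Lipschitz constant that is uniform over datasets.

We measure each stage in units of its own noise. Let $a_k$ be the one-step sensitivity of stage $k$ and $d_k$ the diameter of its domain. Run in sequence, the stages have plateau at most $2a_1d_1+2a_2d_2$, up to rounding. Our **contributions** are as follows.

- We show that the plateau of the simultaneous algorithm is
$$2a_1d_1+d_2\Big(a_2+\sqrt{a_1^2+a_2^2}\Big),$$
and we find the whole curve in $T$ (Theorem 3.2). The plateau can exceed the sequential one by a power of $n$ (Corollary 3.1).
- We prove the corresponding exact law for any number of stages on any acyclic dependency graph (Theorem 3.1).
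- We show that strong convexity does not restore additivity. Hiding the first-stage iterates brings no first-order gain until $T$ is of order $\log n$ (Theorem 3.3).

### 1.1 Related work

**Privacy of the last iterate.** Feldman et al. (2018) introduced amplification by iteration. Bounds uniform in $T$ are due to Chourasia et al. (2021) for strongly convex losses and Altschuler and Talwar (2022) for convex losses. The closest result to ours is the one-stage plateau $2ad$ of Bok et al. (2024), which they show is tight up to a constant factor. Our upper bound schedules their shifts across stages, using coupling by change of measure (Arnaudon et al., 2006).

Beyond convexity, Chien and Li (2024) assume Hölder-continuous gradients. Asoodeh and Diaz (2023) use a contraction that acts on a time scale exponential in $d^2$. Chen et al. (2024) analyze a consensus scheme with hidden auxiliary models. Annamalai (2024) and Steinke et al. (2024) design non-convex losses that write the trajectory into the last iterate. Our lower bounds share this idea of storage, but use the ordinary least-squares losses of IVaR. Concurrent composition (Vadhan and Wang, 2021) concerns mechanisms whose entire transcripts are private, and does not apply here.

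**Two-stage procedures.** Liang et al. (2025) privatize both IVaR trajectories. Lee and Chen (2026) control a non-private first stage by stability and perturb the second-stage objective. In Bayesian computation, Plummer (2015) observed that running two linked samplers together changes their limiting distribution. We know of no earlier tight last-iterate privacy bound for linked optimizers.

*Notations:* Norms are Euclidean or Frobenius, and $\mathrm{CLIP}_\gamma$ is the projection onto the ball of radius $\gamma$. We write $\Phi$ for the standard normal distribution function and set $\operatorname{sign}0=0$.

## 2 Preliminaries

### 2.1 Privacy notions

Datasets of size $n$ are neighbors if they differ in one record. Let $D_\omega$ denote the Rényi divergence of order $\omega$.

**Definition 2.1** (Bun and Steinke, 2016). A mechanism is $\rho$-zCDP if its output laws $P,Q$ on any two neighbors satisfy $D_\omega(P\|Q)\le\omega\rho$ for all $\omega>1$.

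The parameter $\rho$ adds under adaptive composition, and it bounds $\mathrm{KL}(P\|Q)$.

### 2.2 IVaR Model and Assumptions

A record is $(z_i,x_i,y_i)\in\mathbb R^q\times\mathbb R^p\times\mathbb R$. Two-stage least squares computes
$$\hat\Theta=\arg\min_\Theta\sum_i\|x_i-\Theta^\top z_i\|^2,\qquad \hat\beta=\arg\min_\beta\sum_i(y_i-z_i^\top\hat\Theta\beta)^2 .$$
The algorithm below has step sizes $\eta,\alpha$, clipping thresholds $\gamma_1,\gamma_2$, noise scales $\lambda_1,\lambda_2$, radii $R_1,R_2$, and a decay factor $c\in(0,1]$.

**Assumption 1.** Every record has $\|z_i\|\le R_z$, while $x_i$ and $y_i$ are arbitrary. Moreover $\eta R_z^2\le2c$ and $\alpha R_z^2R_1^2\le2c$.

Assumption 1 is in force throughout. Some lower bounds also use the following.

**Assumption 2.** $\eta R_z^2=2c$ and $\gamma_1\ge R_z^2R_1$.

Thus the first stage takes the largest permitted step and never clips a record with $x_i=0$.

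**Definition 2.2** (Cascade). Let $G$ be a directed acyclic graph on $K$ stages. Stage $k$ lives in a closed convex set of diameter at most $d_k$, with projection $\Pi_k$. It evolves by
$$w_k^{t+1}=\Pi_k\big[F_k(w_k^t;w^t_{\mathrm{pa}(k)})+\xi_k^t\big],$$
where $\mathrm{pa}(k)$ is its set of parents and the $\xi_k^t$ are independent standard Gaussian vectors. Each $F_k$ is measurable, and 1-Lipschitz in its first argument. Two cascades $F,F'$ are *neighbors* if they have the same domains and starting point, and $\|F_k-F_k'\|\le a_k$ everywhere. We take $a_k,d_k>0$.

No continuity in the parents' states is required.

## 3 Algorithm and Theoretical Guarantees

For $c=1$, Algorithm 1 is `DP-2S-GD` with projections added and the intermediate iterates withheld.

> **Algorithm 1** (Last-iterate `DP-2S-GD`)
>
> Let $\Pi_k$ project onto the centered ball of radius $R_k$. Start from a public point in these balls, zero unless stated otherwise. For $t=0,\dots,T-1$, draw $\Xi^{(t)}$ and $\nu^{(t)}$ with independent $\mathcal N(0,\lambda_1^2)$ and $\mathcal N(0,\lambda_2^2)$ entries, and set
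> $$\Theta^{(t+1)}=\Pi_1\Big[c\Theta^{(t)}-\frac\eta n\sum_i\mathrm{CLIP}_{\gamma_1}\big(z_i(z_i^\top\Theta^{(t)}-x_i^\top)\big)+\eta\Xi^{(t)}\Big],$$
> $$\beta^{(t+1)}=\Pi_2\Big[c\beta^{(t)}-\frac\alpha n\sum_i\mathrm{CLIP}_{\gamma_2}\big(\Theta^{(t)\top}z_i(z_i^\top\Theta^{(t)}\beta^{(t)}-y_i)\big)+\alpha\nu^{(t)}\Big].$$
> Return $(\Theta^{(T)},\beta^{(T)})$.

Let $\rho_T$ be the least $\rho$ for which Algorithm 1 is $\rho$-zCDP. Put
$$a_k=\frac{2\gamma_k}{n\lambda_k},\qquad d_1=\frac{2R_1}{\eta\lambda_1},\qquad d_2=\frac{2R_2}{\alpha\lambda_2}.\tag{1}$$
In this notation the bound of Liang et al. is $T(a_1^2+a_2^2)/2$. Our benchmark is the *sequential variant*, which takes all $T$ first-stage steps and then $T$ second-stage steps with $\Theta^{(T)}$ frozen.

**Proposition 3.1.** On neighboring datasets, $w_1=\Theta/(\eta\lambda_1)$ and $w_2=\beta/(\alpha\lambda_2)$ form neighboring cascades on the graph $1\to2$, with parameters (1). Their maps are $c$-Lipschitz in the first argument. The sequential variant is $\rho^{\rm seq}$-zCDP with
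$$\rho^{\rm seq}\le\sum_{k=1}^2\Big(\min\Big\{\frac{Ta_k^2}2,\,2a_kd_k\Big\}+\frac{a_k^2}2\Big),\qquad\text{and}\qquad \rho^{\rm seq}\le\frac{a_1^2+a_2^2}{2(1-c)^2}\ \text{ if }c<1.$$

The proof is in Appendix A.

A *flow* on $G$ sends, for each $k$, a total amount $a_k^2$ along directed paths that start at $k$. The amount may be split among paths, and one-vertex paths are allowed. Let $\varphi_j$ be the total amount on paths that contain $j$. Define
$$V(G)=\max_{\text{flows}}\sum_jd_j\big(a_j+\sqrt{\varphi_j}\big),\qquad V_T(G)=\min_U\Big\{\frac T2\sum_{k\in U}a_k^2+V(G\setminus U)\Big\}.$$
Here $U$ ranges over the *ancestor-closed* sets, which contain all parents of their members, and $V(\emptyset)=0$.

**Theorem 3.1** (Flow law). Let $\rho_T(G)$ be the supremum of $D_\omega(P\|Q)/\omega$ over $\omega>1$ and over the time-$T$ laws $P,Q$ of neighboring cascades on $G$.

(i) For all parameters and dimensions, $\rho_T(G)\le V_T(G)+\frac K2\sum_ka_k^2$.

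(ii) Fix $G$ and the ratios $a_k/a_1$ and $d_k/d_1$. If $a_1d_1\to\infty$, $d_1/a_1\to\infty$ and $\liminf Ta_1/d_1>0$, then
$$\rho_T(G)=(1+o(1))\,V_T(G).$$
The lower bound holds already for the KL divergence.

The proof is in Appendix B.

**Remark 3.1.** The flow that uses only one-vertex paths gives the sequential value $\sum_k2a_kd_k$. Simultaneous training lets each stage pass its sensitivity downstream, to be stored in another domain. For a chain of $K$ identical stages, $V=ad\sum_{k\le K}(1+\sqrt k)$, which grows like $K^{3/2}$ instead of $K$. For one first stage shared by $m$ identical outcome regressions,
$$V=2a_1d_1+md_2\Big(a_2+\sqrt{a_2^2+a_1^2/m}\Big).$$
The excess over the sequential value is then at most $a_1^2d_2/(2a_2)$, however large $m$ is.

The least-squares losses of IVaR already attain the worst case over all two-stage cascades.

**Theorem 3.2.** Let $c=1$, and define
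$$V_T=\min\Big\{\frac{T(a_1^2+a_2^2)}2,\ \ \frac{Ta_1^2}2+2a_2d_2,\ \ 2a_1d_1+d_2\Big(a_2+\sqrt{a_1^2+a_2^2}\Big)\Big\},$$
$$B_T=\min\{Ta_1^2,\ a_1(d_1+d_2)\}+\min\{Ta_2^2,\ a_2d_2\}.$$

(i) For all $p,q$ and every starting point, $\rho_T\le V_T+a_1^2+a_2^2$.

(ii) Let $p=q=1$ and start at $(R_1,R_2)$. Let $n\to\infty$ with the step sizes, thresholds, radii and $\lambda_1/\lambda_2$ fixed. If $n\lambda_1^2\to0$ and $\liminf T/n>0$, then $\rho_T=(1+o(1))V_T$. If $T/n\to\infty$, this holds for every starting point.

(iii) Let $p=q=1$, $T\ge2$ and $8/n\le a_k\le\min\{1,d_k\}$ for $k=1,2$. Under Assumption 2,
$$\frac{B_T}{7000}-3\le\rho_T\le4B_T.$$
Moreover, the sign of one output coordinate distinguishes some pair of neighbors with both error probabilities at most $3e^{-B_T/7000}$. If $d_2\ge d_1$, that coordinate can be taken to be $\beta^{(T)}$.

The proof is in Appendix C.

**Remark 3.2.** The new term in $B_T$ is $a_1d_2$, the sensitivity of the first stage times the diameter of the second. For a fixed privacy target, part (iii) determines the largest permissible $B_T$ up to constants. Like the one-stage lower bound of Altschuler and Talwar, it is informative only above a constant level. We do not claim that the upper bound is tight as $B_T\to0$.

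**Corollary 3.1** (Separation). Take $p=q=1$, $c=R_z=R_1=R_2=\gamma_1=\gamma_2=1$, and
$$\eta=2,\qquad\alpha=n^{-3/4},\qquad\lambda_1=n^{-3/8},\qquad\lambda_2=1/4 .$$
The sequential variant is $O(n^{-1/4})$-zCDP for every $T$. For Algorithm 1 with $T\ge n^{11/8}$, the sign of $\beta^{(T)}$ distinguishes two neighbors with error $e^{-\Omega(n^{1/8})}$.

Indeed, $a_1d_1=2n^{-1/4}$ and $a_2d_2=64n^{-1/4}$, whereas $a_1d_2=16n^{1/8}$ and $Ta_1^2\ge4n^{1/8}$.

These effects take polynomially many iterations. With weight decay, a separation appears within logarithmically many.

**Theorem 3.3** (Weight decay). Let $c<1$ and $d_2>a_2$, and put
$$L=\Big\lceil\frac{\log(d_2/a_2)}{\log(1/c)}\Big\rceil=\Big\lceil\frac{\log(nR_2/(\alpha\gamma_2))}{\log(1/c)}\Big\rceil .$$

(i) For all $p,q$, we have $\rho_T\le\frac{a_1^2}2\min\{T,L\}+\frac{a_1^2+4a_2^2}{2(1-c)^2}$.

(ii) Let $p=q=1$ and let Assumption 2 hold. Let $n,T\to\infty$ with $c$, the step sizes, thresholds, radii and $\lambda_1/\lambda_2$ fixed. If $a_1,a_2\le1$ and $\liminf a_1^2\min\{T,L\}>0$, then
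$$\rho_T=(1+o(1))\,\frac{a_1^2}2\min\{T,L\}.$$

The proof is in Appendix D.

**Remark 3.3.** Part (ii) covers every fixed privacy target, however small. For $T\le L$, the last iterate costs as much, to first order, as composition charges for the whole first-stage trajectory. For $T\ge L$, the ratio $\rho_T/\rho^{\rm seq}$ is at least of order $\log n$, even when the two stages have identical parameters.

Finally, the plateau stops the error curve from rising indefinitely. Write $\hat\Sigma=\frac1n\sum_iz_iz_i^\top$ and $\hat s=\frac1n\sum_iz_iy_i$.

**Corollary 3.2.** Let $c=1$ and $\lambda_1=\lambda_2=C/\sqrt{n\rho}$, for a suitable $C$ depending only on the step sizes, thresholds and radii. Then Algorithm 1 is $\rho$-zCDP for every $T$. Suppose that $(\hat\Theta,\hat\beta)$ lies in the two balls, that no gradient is clipped on them, and that
$$\kappa=\max\big\{\|I-\eta\hat\Sigma\|_{\rm op},\ \|I-\alpha\hat\Theta^\top\hat\Sigma\hat\Theta\|_{\rm op}\big\}<1 .$$
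Then
$$\mathbb E\|\beta^{(T)}-\hat\beta\|\lesssim T\kappa^{T-1}+\frac1{\sqrt{n\rho}},$$
with a constant that depends also on $p,q,\kappa,R_z$ and $\|\hat s\|$.

The proof is in Appendix G.1. A short run with a tuned $T$ remains more accurate. The gain is that one noise level serves every $T$.

## 4 Numerical Illustration

We evaluate the formulas of Theorem 3.2; no simulation is involved. Take $n=10^4$, $c=1$, $\eta=2$, and all radii and thresholds equal to one. Set $\lambda_1^2=8/(n\eta)$ and $\lambda_2^2=8/(n\alpha)$, so that each stage alone has plateau $2a_kd_k=1$. The simultaneous plateau is then $(3+\sqrt{1+\eta/\alpha})/2$.

| $\eta/\alpha$ | Sequential plateau | Simultaneous plateau | Reached at $T\approx$ | Composition at $T=10^6$ |
|---|---|---|---|---|
| 1 | 2 | 2.21 | $2.4\times10^4$ | 100 |
| 10 | 2 | 3.16 | $5.7\times10^4$ | 55 |
| 100 | 2 | 6.52 | $1.3\times10^5$ | 50.5 |

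The rounding term is at most $2\times10^{-4}$. The surcharge grows as the second stage becomes slower than the first, which is the usual two-timescale design.

## 5 Conclusion

Linked noisy convex optimizers on bounded domains have a privacy plateau, and its height is the value of a flow problem on their dependency graph. `DP-2S-GD` attains the two-stage worst case. Adding the last-iterate guarantees of its stages is therefore invalid, with or without weight decay, unless the first stage is frozen before the second begins. Minibatch updates and dependency graphs with cycles are not covered by our results.

## Appendix A. Proof of Proposition 3.1

Clipping a least-squares gradient gives the gradient of a Huber loss (Song et al., 2021). Explicitly, for $z\ne0$,
$$\mathrm{CLIP}_\gamma(zr^\top)=z\,\mathrm{CLIP}_{\gamma/\|z\|}(r)^\top,$$
and projection onto a ball is the gradient of a convex 1-smooth function. The averaged first-stage gradient is therefore that of a convex $R_z^2$-smooth function. For fixed $\Theta$, the same holds in the second stage, with $\Theta^\top z$ in place of $z$ and smoothness $R_z^2R_1^2$.

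A gradient step of size at most $2/S$ on a convex $S$-smooth function is 1-Lipschitz. After factoring out $c$, Assumption 1 shows that both maps are $c$-Lipschitz. Replacing a record changes the $k$th averaged gradient by at most $2\gamma_k/n$, which gives (1).

For the sequential variant, apply Theorem 3.1(i) with $K=1$ to each stage and compose. If $c<1$, two runs of one stage with common noise differ by at most $a_k/(1-c)$ before each projection. Cancel this difference in the last step, apply Lemma E.1, and compose. ∎

## Appendix B. Proof of Theorem 3.1

For the upper bound, we shift the noise of one run until it meets the other. A stage can be brought into agreement only after its parents agree, and keeping the parents in agreement has a running cost. For the lower bound, we build a system that forces this schedule: a stage loses all its progress whenever a parent strays. We then bound the energy of every noise path that reaches the target, in the spirit of Freidlin and Wentzell (1984).

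### B.1 Upper bound

Fix an ancestor-closed $U$. On $G\setminus U$, take the minimizer $\ell$ of Lemma E.2 and round its entries up. Put $s_k=s_k(\ell)$ and $f_k=s_k-\ell_k$. For $k\in U$ put $s_k=f_k=\infty$. Then $f_j\ge s_k$ for every edge $j\to k$. Define
$$r_k^t=\begin{cases}0,&T-t>s_k,\\ a_k+d_k/\ell_k,&f_k<T-t\le s_k,\\ a_k,&T-t\le f_k.\end{cases}$$
Run $F$ with noise $\xi$ and $F'$ with noise $\xi+u$, where
$$u_k^t=\mathrm{CLIP}_{r_k^t}\big(F_k(w^t)-F_k'(w'^t)\big).$$
Let $g_k^t=\|w_k^t-w_k'^t\|$. We claim that $g_k^t=0$ for $t\ge\max\{0,T-f_k\}$.

We use induction in topological order. For $t\ge\max\{0,T-s_k\}$ the parents of $k$ agree, so
$$g_k^{t+1}\le(g_k^t+a_k-r_k^t)_+ .$$
If $s_k>T$, the gap is zero throughout. Otherwise it is at most $d_k$ at time $T-s_k$, vanishes within $\ell_k$ steps, and then stays zero. This proves the claim, so the two runs agree at time $T$.

For $k\in U$ we have $\sum_t(r_k^t)^2=Ta_k^2$. For $k\notin U$,
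$$\sum_t(r_k^t)^2\le\ell_k(a_k+d_k/\ell_k)^2+f_ka_k^2=a_k^2s_k+2a_kd_k+d_k^2/\ell_k .$$
Rounding raised each $s_k$ by at most $K$. Lemmas E.1 and E.2 now give (i). ∎

### B.2 Lower bound

Write $a=a_1$ and $d=d_1$. By passing to subsequences, we may assume that $Ta/d$ converges to a finite positive limit (*Case 1*) or to infinity (*Case 2*). In both cases $V_T(G)$ and $V(G)$ are of order $ad$. Fix $\varepsilon\in(0,1/6)$.

**Construction.** Stage $k$ lives in $[0,d_k]$. It starts at $d_k$ in Case 1, and anywhere in Case 2. Call it

- *high* if $w_k\ge(1-\varepsilon)d_k$;
- *in the band* if $(1-3\varepsilon)d_k\le w_k\le(1-2\varepsilon)d_k$;
- *low* if $w_k<(1-3\varepsilon)d_k$.

Let $F_k=w_k+v_k$ and $F_k'=w_k+v_k'$, where the drifts depend only on the parents. We use only the following properties, with a fixed $\kappa_0>0$.

- **(D1)** $v_k\ge\varepsilon a_k$ when all parents are high.
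- **(D2)** $v_k'\le-(1-4\varepsilon)a_k$ when no parent is low. If $k$ has a child, this bound holds everywhere.
- **(D3)** $v_k'\le-\kappa_0d_k$ when no parent is low and some parent is in the band.

For example, let $v_k=\varepsilon a_k$ when all parents are high and $v_k=-d_k$ otherwise, and let $v_k'=v_k-a_k$.

Consider the last $H$ steps and renumber their times $0,\dots,H$. In Case 1, take $H=T$. In Case 2, take $H=\lceil hd/a\rceil$ for a large constant $h$, and condition on the state at the start of this window. All estimates will be uniform in that state.

Let $E$ be the event that every stage is high at time $H$. Put $\Delta=d(ad)^{-1/4}=o(d)$. Let $\mathcal T$ be the set of noise paths for which the sum of each $\xi_k^t$ over each subinterval of the window is at most $\Delta$ in absolute value. Since $\Delta^2/H\to\infty$, Kolmogorov's inequality gives $\Pr(\mathcal T)\to1$.

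**The event is likely under $F$.** Suppose that $\xi\in\mathcal T$ and that the parents of $k$ are high from time $t_0$ on. By (D1) and Lemma E.3(i),
$$w_k^t\ge\min\{d_k,\ w_k^{t_0}+\varepsilon a_k(t-t_0)\}-\Delta\qquad(t\ge t_0).$$
Apply this in topological order. In Case 1 all stages are high throughout. In Case 2 they are all high from time $\sum_k\lceil d_k/(\varepsilon a_k)\rceil$ on, and this time is at most $H$ for large $h$. Hence $P(E)\to1$.

**The event is costly under $F'$.** Suppose that $\xi\in\mathcal T$ and that $F'$, driven by $\xi+u$, ends in $E$. We show that
$$\|u\|^2\ge2(1-C\varepsilon)V_T(G),\tag{2}$$
with $C$ independent of $\varepsilon$. We may assume $\|u\|^2\le2V(G)=o(d^2)$. The sum of $\xi_k^t+u_k^t$ over a bounded number of consecutive steps is then $o(d)$. We use Lemma E.3(i) throughout.

*Step 1: a low parent resets its child.* Suppose that some parent of $k$ is low at some time. Let $t_0-1$ be the last such time, and let $j$ be a parent that is low then. Put $N=\lceil2/\kappa_0\rceil$.

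The drift of $j$ is always negative by (D2). Hence $w_j^t\le(1-3\varepsilon)d_j+o(d)$ for $t_0\le t\le\min\{H,t_0+N\}$. Since $j$ is high at time $H$, we have $t_0+N<H$, and $j$ is in the band on $[t_0,t_0+N]$.

By (D3), the increments of stage $k$ over these $N$ steps sum to at most $-2d_k+o(d)$. So $w_k$ equals zero at some time after $t_0$.

*Step 2: stages that never reach zero.* Let $U$ be the set of these stages. By Step 1, no parent of a member of $U$ is ever low. Thus $U$ is ancestor-closed, and (D2) applies to its members at all times. Since $w_k^H-w_k^0\ge-\varepsilon d_k$,
$$\sum_tu_k^t\ge(1-4\varepsilon)a_kH-2\varepsilon d_k\qquad(k\in U).$$
In Case 1, Cauchy–Schwarz gives $\|u_k\|^2\ge(1-C\varepsilon)Ta_k^2$. In Case 2 it contradicts $\|u\|^2\le2V(G)$ once $h$ is large, so $U=\emptyset$.

*Step 3: the other stages.* For $k\notin U$, let $H-s_k$ be the last time at which $w_k=0$. Let $H-f_k-1$ be the last time at which $k$ is low, and put $\ell_k=s_k-f_k\ge1$.

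By Step 1, no parent of $k$ is low from time $H-s_k$ on. Hence (D2) applies during the last $s_k$ steps. Also $f_j\ge s_k$ for each edge $j\to k$ of $G\setminus U$. Induction from the sinks gives $s_k\ge s_k(\ell)$, in the notation of Lemma E.2.

During the first $\ell_k$ of those steps, $w_k$ climbs from zero to at least $(1-3\varepsilon)d_k$. The sum of $u_k^t$ over them is therefore at least $(1-4\varepsilon)(d_k+a_k\ell_k)$.

At time $H-f_k$ the stage is one step past being low, so $w_k\le(1-3\varepsilon)d_k+o(d)$. It must still climb by more than $\Delta$. The sum of $u_k^t$ over the last $f_k$ steps is therefore at least $(1-4\varepsilon)a_kf_k$. Applying Cauchy–Schwarz on each of the two intervals,
$$\|u_k\|^2\ge(1-4\varepsilon)^2\big(a_k^2s_k+2a_kd_k+d_k^2/\ell_k\big).$$
By Lemma E.2, these terms sum to at least $2(1-4\varepsilon)^2V(G\setminus U)$. Together with Step 2, this proves (2).

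**Conclusion.** If a set has standard Gaussian measure at least $1/2$, the points at distance at least $r$ from it have measure at most $e^{-r^2/2}$ (Ledoux, 2001). Applying this to $\mathcal T$ and using (2),
$$Q(E)\le\exp\{-(1-C\varepsilon)V_T(G)\}.$$
Lemma E.5(i) gives $\liminf\mathrm{KL}(P\|Q)/V_T(G)\ge1-C\varepsilon$. Now let $\varepsilon\to0$. The rounding term in part (i) is $O(a^2)=o(ad)$, so (ii) follows. ∎

## Appendix C. Proof of Theorem 3.2

**Part (i).** The ancestor-closed sets of $1\to2$ are $\{1,2\}$, $\{1\}$ and $\emptyset$. The best flow on the full graph has $\varphi_1=a_1^2$ and $\varphi_2=a_1^2+a_2^2$. So $V_T(G)=V_T$, and Proposition 3.1 and Theorem 3.1(i) apply.

**Part (ii).** Here $a_1d_1\asymp1/(n\lambda_1^2)$ and $d_1/a_1\asymp n$. It suffices to realize (D1)–(D3) with the record types of Lemma E.4, after translating each domain to $[0,d_k]$.

Put $r_0=(1-6\varepsilon)R_1$ and $r_1=(1-2\varepsilon)R_1$. The first stage is low when $\Theta<r_0$, high when $\Theta\ge r_1$, and in the band when $r_0\le\Theta\le(1-4\varepsilon)R_1$. Use

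- one differing record, of type $(1,1/r_0)$ under $F$ and $(-1,-1/r_0)$ under $F'$;
- one record of type $-(1-2\varepsilon)(1,1/R_1)$;
- $\lfloor(n-2)/2\rfloor$ pairs of records of types $(0,1/r_1)$ and $(0,-1/r_0)$.

Then $v_1=\varepsilon a_1$ and $v_1'=-(1-\varepsilon)a_1$.

Now let $\Theta\ge r_0$. The first two records contribute at least $\varepsilon a_2$ to $v_2$. To $v_2'$ they contribute at most
$$-\tfrac{a_2}2\big(1+(1-2\varepsilon)(1-6\varepsilon)\big)\le-(1-4\varepsilon)a_2 .$$
Each pair contributes $\frac{a_2}2(\min\{\Theta/r_1,1\}-1)\le0$. This is zero when the first stage is high, and at most $-\varepsilon a_2$ when it is in the band. Since $na_2/d_2=\alpha\gamma_2/R_2$ is fixed, (D1)–(D3) hold for large $n$.

**Part (iii), upper bound.** The third expression in $V_T$ is at most $2a_1d_1+a_1d_2+2a_2d_2$. Hence $V_T\le2B_T$, unless both $Ta_1>d_1+d_2$ and $Ta_2<d_2$. In that case $a_2<a_1$, and so $V_T\le3a_1(d_1+d_2)\le3B_T$. Finally, $a_k\le d_k$ gives $a_1^2+a_2^2\le B_T$.

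**Part (iii), lower bound.** Let $b_{jk}=\min\{Ta_j^2,a_jd_k\}$, so that $B_T\le b_{11}+b_{12}+b_{22}$. For each term we construct neighbors under which $w_k$ and $-w_k$, respectively, satisfy Lemma E.3(ii) with $\delta\ge a_j/12$. The anchors of Lemma E.4 leave room for at least $n/4\ge1+1/a_k$ other records.

*The term $b_{11}$.* Use a single record of type $(\pm1,0)$. Then $w_1$ has increments $\mathcal N(\pm a_1/2,1)$.

*The term $b_{12}$.* Use the anchors, one record of type $(\pm1,0)$, and $\lfloor1/a_2\rfloor$ records of type $(0,\infty)$. Then $w_1^{t+1}=\Pi_1(\pm a_1/2+\xi_1^t)$. For $t\ge1$, the signs $\sigma_t=\operatorname{sign}w_1^t$ are independent with mean $\pm(2\Phi(a_1/2)-1)$, which is at least $a_1/3$ in absolute value. The increments of $w_2$ are $g\sigma_t+\xi_2^t$, where $g=\lfloor1/a_2\rfloor a_2/2\in[1/4,1/2]$.

*The term $b_{22}$.* Use the anchors, $\lfloor1/a_1\rfloor$ records of type $(1,0)$, and one of type $(0,\pm\infty)$. For $t\ge1$, the signs $\sigma_t$ are independent with a common mean of at least $2\Phi(1/4)-1>1/6$. The increments of $w_2$ are $\pm\frac{a_2}2\sigma_t+\xi_2^t$.

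In each case the sign of $w_k^T$ errs with probability at most $2e^{-b_{jk}/2304}$. Choose the largest $b_{jk}$, which is at least $B_T/3$. If $d_2\ge d_1$, it can be chosen with $k=2$.

The limiting laws have no atom at zero. Lemma E.4 therefore gives actual neighbors with errors at most $3e^{-B_T/7000}$. Lemma E.5(ii) yields $\rho_T\ge B_T/7000-\log12$. ∎

## Appendix D. Proof of Theorem 3.3

**Part (i).** Suppose that $T>L$. With common noise, the first stages of two neighboring runs differ by at most $a_1/(1-c)$ before each projection. One shift of that size makes them agree at time $T-L$. Then $L$ shifts of size at most $a_1$ keep them together.

The second stages differ by at most $d_2$ at time $T-L$. Before the final projection they therefore differ by at most
$$c^Ld_2+\frac{a_2}{1-c}\le\frac{2a_2}{1-c}.$$
Cancel this with one shift and apply Lemma E.1. If $T\le L$, keep the first stages together from time zero and finish in the same way.

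**Part (ii).** Put $\tau=\min\{T-1,L\}\to\infty$. The hypotheses give $a_1,a_2\gtrsim\tau^{-1/2}\gtrsim(\log n)^{-1/2}$. Fix $h>1$ and use

- the anchors, and one differing record of type $(\pm1,0)$;
- $\lceil2h/a_1\rceil=o(n)$ records of types $(b_i,0)$ with $\frac{a_1}2\sum_ib_i=-h$;
- $\lfloor\theta n\rfloor$ records of type $(0,\infty)$, for a small constant $\theta\le1/8$.

The signs $\sigma_t=\operatorname{sign}w_1^t$, $t\ge1$, are independent. They equal $1$ with probability $\pi_\pm=\Phi(-h\pm a_1/2)$ under $P$ and $Q$ respectively. With $g=\lfloor\theta n\rfloor a_2/2$,
$$w_2^{t+1}=\Pi_2(cw_2^t+g\sigma_t+\xi_2^t).$$
Since $na_2/d_2$ is fixed, we can choose $\theta$ so that $\kappa_0d_2\le g\le(1-c)d_2/2$ for some constant $\kappa_0>0$.

Without the noise $\xi_2$, this recursion stays in the domain and ends at $w^*-\Lambda$, where
$$w^*=g\sum_{j=0}^{T-2}c^j,\qquad\Lambda=2g\sum_{j=0}^{T-2}c^j\,\mathbf 1\{\sigma_{T-1-j}=-1\}.$$
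The noise moves the endpoint by at most $Z=\sum_{j<T}c^j|\xi_2^{T-1-j}|$, which is independent of the signs. Put $r=1+(1+\tau)/(1-c)$. The mean and the Lipschitz constant of $Z$ are both at most $1/(1-c)$. Gaussian concentration gives $\Pr(Z>r-1)\le e^{-\tau^2/2}$.

Let $E=\{w_2^T\ge w^*-r\}$. If $\sigma_{T-1},\dots,\sigma_{T-\tau}$ are all positive, then $\Lambda\le d_2c^L\le1$. Hence $P(E)\ge\pi_+^\tau/2$.

Conversely, $E$ and $Z\le r$ imply $\Lambda\le2r$. A negative sign at lag $j$ contributes
$$2gc^j\ge2\kappa_0a_2c^{j+1-L}\ge2\kappa_0a_2c^{j+1-\tau}.$$
This exceeds $2r$ for all $j<\tau'$, where $\tau'=\tau-O(\log\tau)$. For large $\tau$ we get
$$Q(E)\le\pi_-^{\tau'}+e^{-\tau^2/2}\le2\pi_-^{\tau'}.$$

Write $\psi(x)=\sqrt{-\log\Phi(-x)}$. By Lemmas E.4 and E.5(iii),
$$\sqrt{\rho_T}\ge\sqrt\tau\,\big[\psi(h+a_1/2)-\psi(h-a_1/2)\big]-O\Big(\frac{\log\tau}{\sqrt\tau}\Big).$$
Since $a_1\sqrt\tau$ is bounded away from zero,
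$$\liminf\frac{\sqrt{\rho_T}}{a_1\sqrt\tau}\ge\inf_{x\ge h-1}\psi'(x).$$
The asymptotics of Mills' ratio give $\psi'(x)\to1/\sqrt2$. Letting $h\to\infty$ proves the lower bound. It matches part (i), whose last term is $O(a_1^2)$. ∎

## Appendix E. Supporting Lemmas

**Lemma E.1** (Shifts). Let $u^t$ be a measurable function of $\xi^0,\dots,\xi^{t-1}$, with $\|u^t\|\le r_t$ for deterministic numbers $r_t$. Suppose that $F$ driven by $\xi$ and $F'$ driven by $\xi+u$ always have the same final state. Then their output laws under standard noise satisfy $D_\omega(P\|Q)\le\frac\omega2\sum_tr_t^2$.

**Lemma E.2** (Schedules and flows). For $\ell\in(0,\infty)^K$, let $s_k(\ell)$ be the largest sum of the $\ell_j$ along a directed path starting at $k$. Equivalently, $s_k(\ell)=\ell_k+\max_{k\to j}s_j(\ell)$, where an empty maximum is zero. Then
$$V(G)=\min_\ell\sum_k\Big(\frac{a_k^2s_k(\ell)}2+a_kd_k+\frac{d_k^2}{2\ell_k}\Big).$$

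**Lemma E.3** (Projected walks). Let $W^{t+1}=\Pi(W^t+\zeta^t)$ on an interval, and write $S_{r,t}=\zeta^r+\dots+\zeta^{t-1}$.

(i) On $[0,d]$, we have $W^t\le W^r+S_{r,t}$ if the walk avoids $0$ at the times in $(r,t]$. We have $W^t\ge W^r+S_{r,t}$ if it avoids $d$ at those times. In all cases,
$$\min\Big\{W^r+S_{r,t},\ d+\min_{r<j\le t}S_{j,t}\Big\}\le W^t\le W^r+\max_{r\le j\le t}S_{j,t}.$$

(ii) On $[-d/2,d/2]$, let $W^0=0$. Suppose that the $\zeta^t$ are independent and sub-Gaussian about their means with variance proxy $2$. Suppose also that $\mathbb E\zeta^0\ge0$ and $\mathbb E\zeta^t=\delta>0$ for $t\ge1$. Then for $T\ge2$,
$$\Pr(W^T\le0)\le e^{-\delta^2T/16}+e^{-\delta d/2}.$$

**Lemma E.4** (Limiting records). Let $p=q=1$. Starting from $F_k=cw_k$, build a cascade from at most $n$ of the following records.

- A record of *type* $(b,m)\in[-1,1]\times[-\infty,\infty]$ adds $a_1b/2$ to $F_1$ and $\frac{a_2}2\mathrm{CLIP}_1(m\Theta)$ to $F_2$. For $m=\pm\infty$, the latter means $\pm\frac{a_2}2\operatorname{sign}\Theta$.
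- Under Assumption 2, a block of $n_0=2\lceil n/4\rceil$ *anchors* adds $-cw_1$ to $F_1$ and nothing to $F_2$.

The output of this cascade is an almost sure limit of outputs of Algorithm 1, on datasets built record by record. If two such lists differ in one typed record, their output laws satisfy $D_\omega(P\|Q)\le\omega\rho_T$.

**Lemma E.5** (Testing inequalities). For any event $E$:

(i) $\mathrm{KL}(P\|Q)\ge P(E)\log(1/Q(E))-\log2$.

(ii) $P(E^c)+Q(E)\ge\frac12e^{-\mathrm{KL}(P\|Q)}$.

(iii) If $D_\omega(P\|Q)\le\omega\rho$ for all $\omega>1$ and $P(E)>0$, then $\sqrt\rho\ge\sqrt{\log(1/Q(E))}-\sqrt{\log(1/P(E))}$.

## Appendix F. Proof of Supporting Lemmas

**Proof of Lemma E.1.** The map $\xi\mapsto\xi+u$ can be inverted one time step after another. Given its own past, $\xi^t+u^t$ is therefore Gaussian with identity covariance and a mean of norm at most $r_t$. Its conditional Rényi divergence from a standard Gaussian is at most $\omega r_t^2/2$, and these bounds add by adaptive composition. The output map of $F'$ sends the law of $\xi+u$ to $P$ and the law of $\xi$ to $Q$. Data processing completes the proof. ∎

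**Proof of Lemma E.2.** Sending each $a_k^2$ along a longest path shows that $\sum_ka_k^2s_k(\ell)=\max_\varphi\sum_j\varphi_j\ell_j$. The flow vectors $\varphi$ form a compact convex set. The function
$$\sum_j\Big(\frac{\varphi_j\ell_j}2+a_jd_j+\frac{d_j^2}{2\ell_j}\Big)$$
is continuous, affine in $\varphi$ and convex in $\ell$. By the minimax theorem (Sion, 1958), we may take the infimum over $\ell$ first. This gives $\sum_jd_j(a_j+\sqrt{\varphi_j})$. The minimum in the statement is attained, because its objective diverges when any $\ell_k$ tends to $0$ or $\infty$. ∎

**Proof of Lemma E.3.** For (i), the projection can raise a point only by placing it at $0$, and can lower it only by placing it at $d$. This gives the first two claims. For the display, apply them from the last visit to the relevant endpoint, if there is one.

For (ii), part (i) shows that $W^T\le0$ forces either $S_{0,T}\le0$, or $S_{r,T}\le-d/2$ for some $r\ge1$. The sum $S_{0,T}$ has mean at least $\delta T/2$ and variance proxy $2T$, which gives the first term. For $t\ge1$ we have $\mathbb Ee^{-\delta\zeta^t}\le1$. So $e^{-\delta S_{r,T}}$ is a nonnegative supermartingale as $r$ decreases from $T$ to $1$, and the maximal inequality gives the second term. ∎

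**Proof of Lemma E.4.** Represent type $(b,m)$ by the record
$$(z,x,y)=(1/M,\ M\gamma_1b,\ M\gamma_2m),$$
with $m$ replaced by $\pm M$ if it is infinite. Its gradients before clipping are $\Theta/M^2-\gamma_1b$ and $\Theta^2\beta/M^2-\gamma_2m\Theta$. As $M\to\infty$, they give the stated contributions.

Represent the anchors by $(z_0,0,\pm M)$, half with each sign, where $z_0^2=cn/(\eta n_0)\le R_z^2$. By Assumption 2, their first-stage gradients are never clipped, and together they contribute $-c\Theta$. Their clipped second-stage gradients cancel in the limit. Fill any unused places with $(0,0,0)$.

The update maps converge at every point, and locally uniformly on $\{\Theta\ne0\}$. The starting point is fixed, and the limiting process has $\Theta^{(t)}\ne0$ almost surely for $t\ge1$. By induction on $t$, the iterates converge almost surely under common noise. The last claim follows because Rényi divergence is jointly lower semicontinuous under weak convergence (van Erven and Harremoës, 2014). ∎

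**Proof of Lemma E.5.** Part (i) follows from data processing, since binary entropy is at most $\log2$. Part (ii) is the Bretagnolle–Huber inequality (Tsybakov, 2009, Chapter 2).

For (iii), put $A=\log(1/Q(E))$. The claim is trivial unless $A>\rho>0$. Data processing gives $\log(1/P(E))\ge(1-1/\omega)(A-\omega\rho)$. At $\omega=\sqrt{A/\rho}$, the right side equals $(\sqrt A-\sqrt\rho)^2$. ∎

## Appendix G. Additional Discussions

### G.1 Proof of Corollary 3.2

With $\lambda_1=\lambda_2=\lambda$, Theorem 3.2(i) gives $\rho_T\le C^2/(n\lambda^2)$ for a suitable $C$.

Let $e_1^t=\mathbb E\|\Theta^{(t)}-\hat\Theta\|$ and $e_2^t=\mathbb E\|\beta^{(t)}-\hat\beta\|$. On the two balls, the second-stage gradient $\Theta^\top(\hat\Sigma\Theta\beta-\hat s)$ is Lipschitz in $\Theta$ with constant $J=2R_z^2R_1R_2+\|\hat s\|$. The projections are 1-Lipschitz and fix $\hat\Theta$ and $\hat\beta$. Therefore
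$$e_1^{t+1}\le\kappa e_1^t+\eta\lambda\sqrt{pq},\qquad e_2^{t+1}\le\kappa e_2^t+\alpha Je_1^t+\alpha\lambda\sqrt p .$$
Unrolling these recursions gives $e_2^T\lesssim T\kappa^{T-1}+\lambda$. ∎

### G.2 Releasing only the second stage

Corollary 3.1 shows that withholding $\Theta$ does not remove the first stage's contribution to the privacy loss. This conflicts with the lemma in Appendix F.1 of Liang et al. (2025). That lemma asserts that the $\beta$-iterates alone are $2T\gamma_2^2/(n\lambda_2)^2$-zCDP, even when $\lambda_1=0$.

The lemma fails for their unprojected algorithm already at $T=2$. Take $p=q=1$, $z_i=1$ and $y_i=M$ for all $i$. Let $x_1=\pm1$ and let all other $x_i$ be zero. Without first-stage noise, $\Theta^{(1)}$ has the sign of $x_1$. As $M\to\infty$, this sign determines all $n$ clipped second-stage gradients, and $\beta^{(2)}$ converges in law to $\mathcal N(\pm\alpha\gamma_2,2\alpha^2\lambda_2^2)$.

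The KL divergence between these limits is $\gamma_2^2/\lambda_2^2$, which is $n^2/4$ times the asserted bound. Their main privacy guarantee, which charges for both stages, is unaffected.
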